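# Team Contract Design with Predictions: An Exact Law for Accuracy, Team Size and Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contracts for a team of $n$ agents, each of whom works or shirks. The expected reward is an arbitrary monotone function with values in $[1,R]$. Contracts are public, and the principal selects a pure equilibrium. She knows rewards and costs only through predictions. For fixed $R>1$ and $\kappa\in[1,R]$, we prove that the best approximation ratio of a deterministic $R^2/\kappa$-robust algorithm, given a bound $1+\varepsilon$ on the multiplicative prediction error, is

$$\kappa+(R-\kappa)\exp\!\Big(-\frac{2\ln^2(1/\varepsilon)}{n}\Big)+o(1)$$

as $n\to\infty$, uniformly in $\varepsilon\in(0,1]$. For $\kappa=1$, the formula remains optimal for randomized algorithms with no robustness requirement. In the worst case, therefore, predictions start to help only when they have order $\sqrt n$ correct digits. A greedy rule attains the bound with $O(n^2)$ queries per candidate team. In the standard model with rewards in $[0,1]$, the same exponential is the largest gap in profit between $\varepsilon$-approximate and exact pure equilibria, up to $o(1)$.

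## 1 Introduction

A principal who cannot observe effort must pay for results. How much she should pay depends on the cost and productivity of effort, which she usually has to estimate.

Anonymous (2027) studies this problem for one agent in the framework of algorithms with predictions. With rewards in $[1,R]$, that paper gives linear contracts that are *consistent*, meaning near-optimal for small errors, and *$R$-robust*, meaning within a factor $R$ for all errors. It requires consistency under nearly exact predictions, because a small error can change the agent's best response. It leaves richer contract classes open.

In this work, we ask how accurate predictions must be when the contract divides the reward among a team. We use the standard binary-action model (Babaioff et al., 2006; Dütting et al., 2023). The new difficulty is that errors propagate. An agent who stops working lowers the marginal contributions of others, who may then stop too. We determine the worst-case effect of this process, including the constant in the exponent.

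Our results are the following, with $R$ fixed and $n\to\infty$.

- **An exact trade-off.** We prove the formula in the abstract (Theorem 4). For a fixed $\delta\in(0,R-1)$, the accuracy needed for ratio $1+\delta$ is
$$\ln\frac1\varepsilon=(1+o(1))\sqrt{\frac n2\ln\frac{R-1}{\delta}}.$$
If $\ln(1/\varepsilon)=o(\sqrt n)$, no algorithm asymptotically beats paying nothing. Unlike with one agent, deterministic consistency forces robustness to degrade from $R$ to $R^2$.
- **An optimal algorithm.** Pessimistic Peeling repairs any candidate team with $O(n^2)$ queries to the prediction. Its guarantee is explicit for every $n$ (Theorem 1).
- **Approximate versus exact incentives.** With rewards in $[0,1]$, requiring exact instead of $\varepsilon$-approximate pure equilibria costs $\exp(-2\ln^2(1/\varepsilon)/n)+o(1)$ in the worst case (Theorem 5).
- **The role of complementarity.** When the true and predicted rewards are submodular, ratio $1+O(R\sqrt\varepsilon)$ is achievable for small $\varepsilon$ and every $n$. For supermodular rewards, the ratio is $R-o(1)$ whenever $\ln(1/\varepsilon)=o(\sqrt{n/\ln n})$, even with correlated equilibria (Theorem 6).

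### 1.1 Related Works

**Algorithms with Predictions.** Mitzenmacher & Vassilvitskii (2022) survey the area. Our starting point is Anonymous (2027). From it we take the error measure, the reward range, the two performance criteria, and the idea of ranking contracts by a pessimistic value.

**Contract Theory.** For one agent, shifting a contract slightly toward the reward turns $\varepsilon$-approximate incentives into exact ones at loss $O(\sqrt\varepsilon)$ (Dütting et al., 2021). Bernasconi et al. (2024) show that the square-root rate is tight for uncertain costs. Theorem 5 is the counterpart for teams. Dai & Toikka (2022) study max-min contracts for teams that may have unknown additional actions. Work on computing team contracts, including Dütting et al. (2023) and Feldman et al. (2026), assumes exact access to the reward. We know of no published bound on the accuracy that general team contracts require.

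Several of our ingredients have precedents. Dütting et al. (2023) compare marginals with square roots of costs, and they hide a small increase of the reward in a lower-bound instance. Greedy peeling is familiar from densest subgraph (Charikar, 2000), and Deo-Campo Vuong et al. (2024) delete low-degree agents for graph rewards. Our submodular bound adapts the scaling and potential argument of Dütting et al. (2025). The main new steps are Lemmas 2 and 3.

## 2 Setup

There is one principal and a set $[n]$ of agents. Agent $i$ either works at cost $c_i\ge0$ or shirks at no cost. If the team $T$ works, the expected reward is $f(T)$, where $f:2^{[n]}\to[1,R]$ is monotone and $R>1$ is known. For $i\in T$, write $\Delta_if(T)=f(T)-f(T\setminus\{i\})$. In quotients with a cost in the numerator, $0/0=0$ and $c/0=\infty$ for $c>0$.

**Contract.** A linear contract is a vector of shares $\alpha\ge0$ with $|\alpha|=\sum_i\alpha_i\le1$. It is announced to all agents, and agent $i$ receives $\alpha_if(T)$ in expectation.

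**Incentivized Team.** A team $T$ is an *equilibrium* if $\alpha_i\Delta_if(T)\ge c_i$ for $i\in T$ and $\alpha_i\Delta_if(T\cup\{i\})\le c_i$ for $i\notin T$. Any maximizer of the potential $f(T)-\sum_{i\in T}c_i/\alpha_i$ is an equilibrium, as comparison with neighboring teams shows (see Deo-Campo Vuong et al., 2024).

**Profit of the Principal.** The profit of $\alpha$ is the largest value of $(1-|\alpha|)f(T)$ over its equilibria $T$. The optimal profit is $\mathrm{OPT}\in[1,R]$.

### 2.1 Prediction

The principal sees only a prediction $(\hat f,\hat c)$, which is itself an instance of the model.

**Definition 1 (Prediction Error).** The error is at most $\gamma=1+\varepsilon$ if $f(T)/\gamma\le\hat f(T)\le\gamma f(T)$ for all $T$ and $c_i/\gamma\le\hat c_i\le\gamma c_i$ for all $i$.

Throughout, $\varepsilon\in(0,1]$ and $b=\ln(1/\varepsilon)$. An algorithm maps the prediction and the tolerance $\varepsilon$ to a contract. A randomized algorithm announces its draw before the agents act.

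**Definition 2 (Approximation Ratio).** The *ratio* of an algorithm is the supremum of $\mathrm{OPT}/\mathbb E[\text{profit}]$ over instances and predictions with error at most $1+\varepsilon$. The algorithm is *$B$-robust* if this quotient is at most $B$ regardless of the error.

For $\kappa\in[1,R]$, let $r_\kappa(n,\varepsilon)$ be the infimum of the ratio over deterministic $R^2/\kappa$-robust algorithms. Let $r_{\rm rand}(n,\varepsilon)$ be the infimum over all randomized algorithms. Neither quantity restricts running time.

### 2.2 Linear Contract

The cheapest contract that makes $S$ an equilibrium pays $c_i/\Delta_if(S)$ to each member and nothing to the others. Hence $\mathrm{OPT}=\max_S\pi(S)$, where

$$P(S)=\sum_{i\in S}\frac{c_i}{\Delta_if(S)},\qquad \pi(S)=(1-P(S))f(S).$$

## 3 The Challenge of Cascading Errors

Slightly overpaying everyone does not protect a team. Let $m_i=(R-1)2^{i-n}$, $c_i=m_i/(2n)$ and $\hat f(T)=R-\max_{i\notin T}m_i$, with $\hat f([n])=R$. According to the prediction, shares of $1/(2n)$ make everyone work.

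Suppose that the only error is that $f([n])$ is smaller by $m_1$. Then agent 1 contributes nothing and shirks. If $i<n$ is the highest shirker, agent $i+1$ contributes only $m_{i+1}/2$ and needs share $1/n$. So every contract with all shares below $1/n$ yields reward 1, although the error is exponentially small.

This cascade can be stopped cheaply by raising a few shares substantially. The following informal count suggests when no cheap repair exists. A loss that grows from $\varepsilon$ to a constant passes through about $b$ scales, so there can be $k=n/b$ agents per scale. Stopping the cascade may require multiplying about $k$ shares by about $k$. With shares of order $1/n$, this costs $k^2/n=n/b^2$, which points to a transition at $b\approx\sqrt n$.

## 4 Pessimistic Peeling

Our algorithm overestimates costs and underestimates marginals:

$$\bar c_i=\gamma\hat c_i,\qquad \mu_i(T)=\max\{0,\ \Delta_i\hat f(T)-2\varepsilon R\}.$$

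It removes agents one at a time and keeps the best contract it meets.

**Algorithm 1: Pessimistic Peeling**

**Require:** $\varepsilon$, $R$, $\kappa$, and a nonempty list $\mathcal S$ of candidate teams (by default, all teams).

1. For each $S\in\mathcal S$, set $T\leftarrow S$ and repeat:
   - Set $\alpha^T_i=\bar c_i/\mu_i(T)$ for $i\in T$, and $\alpha^T_i=0$ otherwise.
   - If $|\alpha^T|\le1-\kappa/R$, record $\alpha^T$ with value $v(T)=(1-|\alpha^T|)\hat f(T)/\gamma$.
   - If no $i\in T$ has $\bar c_i>0$, move to the next candidate. Otherwise delete from $T$ one such agent minimizing $\mu_i(T)/\sqrt{\bar c_i}$.
2. Return a recorded contract of largest value.

The last contract of each run is zero, so it is always recorded.

**Observation 1 (Complexity).** Each candidate takes $O(n^2)$ queries and arithmetic operations. With the default list, the running time is polynomial in the size of the table of $\hat f$.

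The first lemma shows that the recorded values can be trusted.

**Lemma 1.** *If the error is at most $\gamma$, every recorded team $T$ is a true equilibrium of $\alpha^T$, and*
$$v(T)\le(1-|\alpha^T|)f(T)\le\gamma^2v(T).$$

The second lemma is the core of the analysis. One should read $m_i$ as an initial marginal and $x_j$ as the reward lost after $j$ deletions. Define

$$\Lambda(n,K)=\frac{2K^2}{(n^{1/4}+3K^{1/4})^4}.$$

If $K=o(n)$, then $\Lambda(n,K)=(2-o(1))K^2/n$.

**Lemma 2 (Peeling).** *Let $V_0$ be a set of at most $n$ agents with numbers $c_i,m_i>0$, and let $x_0>0$. While $V_j\ne\emptyset$, suppose we are given numbers*
$$\mu_{ij}\ge\max\{0,\ m_i-x_j\}\qquad(i\in V_j).$$
*Obtain $V_{j+1}$ by deleting an agent $k$ that minimizes $\mu_{kj}/\sqrt{c_k}$, and set $x_{j+1}=x_j+\mu_{kj}$. Then for every $K\ge2$ there is an index $j$, possibly with $V_j=\emptyset$, such that*
$$x_j\le x_0e^K\qquad\text{and}\qquad\sum_{i\in V_j}\frac{c_i}{\mu_{ij}}\le\frac{1}{1-e^{-\Lambda(n,K)}}\sum_{i\in V_0}\frac{c_i}{m_i}.$$

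**Theorem 1 (Approximation Ratio).** *Suppose the error is at most $\gamma$. For any $K\ge2$, put*
$$\bar r=\gamma^2\,(1+4nR\varepsilon e^K)\,\Big(\kappa+(R-\kappa)\big(e^{-\Lambda(n,K)}+2\varepsilon\big)\Big).$$
*The value of the output of Algorithm 1, and hence its profit, is at least $\pi(S)/\bar r$ for every $S\in\mathcal S$. With the default list, the ratio is at most $\bar r$.*

**Remark 1 (Consistency).** Take $\kappa=1$ and $K=b/2$. For fixed $R$, we get $\bar r\to1$ whenever $b/\sqrt n\to\infty$.

**Remark 2 (One Candidate Suffices).** Suppose that some algorithm finds a $\rho$-approximate team $\hat S$ for the predicted instance. Then the list $\{\hat S\}$ gives ratio at most $\rho\bar r^2$ (Appendix A.3).

**Theorem 2 (Robustness).** *Algorithm 1 is $R^2/\kappa$-robust.*

*Proof.* The principal keeps a share of at least $\kappa/R$ of a reward of at least 1, and $\mathrm{OPT}\le R$. ∎

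## 5 Fragile Teams

We now show that Algorithm 1 is asymptotically optimal. In the next definition, $g(Q)$ is the fraction of the attainable gain that is lost when the agents in $Q$ shirk.

**Definition 3 (Fragile Core).** An *$\varepsilon$-fragile core with slack $D$* consists of a set $C$ of agents, numbers $d_i>0$, and a monotone function $g:2^C\to[0,1]$ such that:

- **F1.** $0<g(\emptyset)\le\varepsilon/2$.
- **F2.** If $g(Q)<1$, then $\displaystyle\sum_{i\in C\setminus Q}\frac{d_i}{g(Q\cup\{i\})-g(Q)}\ge1$.
- **F3.** $\displaystyle D=1-\sum_{i\in C}\frac{d_i}{g(\{i\})}>0$.

By F2, every productive team uses up the whole budget. By F3, changing the single small value $g(\emptyset)$ to zero frees a fraction $D$ of it.

**Lemma 3.** *Suppose $b=\Omega(\sqrt n)$ and $b=o(n)$. For large $n$, there is an $\varepsilon$-fragile core with at most $n-\lceil n^{1/3}\rceil^2$ agents and slack $\exp(-(2+o(1))b^2/n)$.*

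The next lemma shows that the cap on the total share in Algorithm 1 is essentially forced.

**Lemma 4.** *Let $n\ge4$ and $\beta_\kappa=1-\frac\kappa R(1-\frac3n)$. A deterministic $R^2/\kappa$-robust algorithm always outputs $|\alpha|<\beta_\kappa$. Its ratio is at least $\kappa(1-3/n)$ even for exact predictions.*

**Theorem 3 (Impossibility Result).** *Let $n\ge4$, and let $M\ge R$ be an integer. If an $\varepsilon$-fragile core with slack $D$ and at most $n-M^2$ agents exists, then*
$$r_{\rm rand}\ge1+(R-1)D\Big(1-\frac RM\Big)^2,\qquad r_\kappa\ge\kappa\Big(1-\frac3n\Big)+(R-\kappa)D\Big(1-\frac1M\Big).$$

The upper and lower bounds meet, which gives our main result.

**Theorem 4 (Exact Trade-off).** *Fix $R>1$ and $\kappa\in[1,R]$, and let $n\to\infty$.*

*(1) Uniformly in $\varepsilon\in(0,1]$,*
$$r_\kappa=\kappa+(R-\kappa)e^{-2b^2/n}+o(1),\qquad r_{\rm rand}=1+(R-1)e^{-2b^2/n}+o(1).$$

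*(2) If $b/\sqrt n\to\infty$ and $b=o(n)$, then both $r_1-1$ and $r_{\rm rand}-1$ equal $\exp(-(2+o(1))b^2/n)$.*

## 6 Approximate Incentives and Reward Classes

The same law holds in a setting without predictions. For the next theorem only, take the usual normalization: $f$ is monotone with values in $[0,1]$, and $f(\emptyset)=0$. Let $\mathrm{OPT}_\varepsilon$ be the best profit over contracts and teams in which no agent can gain more than $\varepsilon$ by deviating.

**Theorem 5 (Price of Exact Incentives).** *As $n\to\infty$, uniformly in $\varepsilon\in(0,1]$,*
$$\sup_{f,c}\,(\mathrm{OPT}_\varepsilon-\mathrm{OPT})=e^{-2b^2/n}+o(1).$$

We return to rewards in $[1,R]$. Recall that $f$ is *submodular* if $\Delta_if(T)$ is nonincreasing in $T$, and *supermodular* if it is nondecreasing.

**Theorem 6 (Substitutes and Complements).**

*(1) If $f$ and $\hat f$ are submodular and $12R\sqrt\varepsilon<1$, then ratio $1/(1-12R\sqrt\varepsilon)$ is achievable for every $n$, with no restriction on running time.*

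*(2) If $R$ is fixed and $b=o(\sqrt{n/\ln n})$, every randomized algorithm has ratio at least $R-o(1)$ on supermodular $f$ and $\hat f$. This holds even if the principal may select any correlated equilibrium of the announced contract.*

## 7 Conclusions

For public linear contracts and large binary-action teams, the worst-case value of a prediction is governed by the single quantity $\ln^2(1/\varepsilon)/n$. One greedy rule attains the whole deterministic trade-off with robustness.

**Open Questions.** For supermodular rewards, our results place the number of digits needed between order $\sqrt{n/\ln n}$ and order $\sqrt n$. For general rewards, we have not determined the law under mixed equilibria.

## A Omitted Proofs

### A.1 Proof of Lemma 1

The error bound gives $|\hat f(T)-f(T)|\le\varepsilon R$ for all $T$. Therefore

$$\Delta_if(T)-4\varepsilon R\le\mu_i(T)\le\Delta_if(T),\qquad c_i\le\bar c_i\le\gamma^2c_i.\tag{1}$$

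Each member of a recorded team thus has $\alpha_i^T\Delta_if(T)\ge c_i$. The other agents have share zero and gain nothing by working. The bounds on $v(T)$ follow from $f/\gamma\le\hat f\le\gamma f$. ∎

### A.2 Proof of Lemma 2

Write $X=x_0e^K$, $a_i=c_i/m_i$, $A=\sum_ia_i$ and $P_j=\sum_{i\in V_j}c_i/\mu_{ij}$. Let $P^*=\min\{P_j:x_j\le X\}$. If $P^*\le A$, we are done. Otherwise take any finite $\delta$ with $0<\delta\le P^*-A$, and set

$$L=\ln(1+A/\delta).$$

We will prove $L\ge\Lambda=\Lambda(n,K)$. This gives $\delta\le A/(e^\Lambda-1)$ for every such $\delta$, and hence $P^*\le A/(1-e^{-\Lambda})$.

The final $P_j$ is zero, so the final $x_j$ exceeds $X$. The intervals $[x_j,x_{j+1})$ therefore cover $[x_0,X]$. Let $[u_i,v_i)$ be the possibly empty interval of the step that deletes $i$. The hypothesis gives $v_i-u_i\ge m_i-u_i$, so $v_i\ge m_i$.

**Step 1: a weight function.** Fix $\tau\in(0,1]$ and put $s_i=m_i/(1+\tau)$. Define

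$$H(x)=\delta+\sum_ia_i\min\{1,x/s_i\},\qquad h(x)=\frac1{H(x)}\sum_{i:\,s_i>x}\frac{a_ix}{s_i}.$$

The function $H$ is nondecreasing with values in $[\delta,\delta+A]$, and $h=xH'/H$ except at finitely many points. Consequently,

$$\int_{x_0}^Xh(x)\frac{dx}x\le L.\tag{2}$$

Number the agents by increasing $s_i$, and let $A_i=\delta+a_1+\dots+a_i$. Then $H(s_i)\ge A_i$ and $a_i/A_i\le\ln(A_i/A_{i-1})$. Summing gives

$$\sum_i\frac{a_i}{H(s_i)}\le L.\tag{3}$$

**Step 2: a pointwise inequality.** Take $x\in[x_0,X]$, say $x\in[x_j,x_{j+1})$, and let $k$ be the agent deleted in step $j$. Then $V_j=\{i:v_i>x\}$. Put

$$\lambda(x)=\frac{\sqrt{c_k}}{v_k-u_k},\qquad W(x)=\sum_{i:\,s_i\le x<v_i}\sqrt{c_i}.$$

The deletion rule gives $c_i/\mu_{ij}\le\lambda\sqrt{c_i}$ for all $i\in V_j$. We use this bound when $s_i\le x$. When $s_i>x$, we have $\mu_{ij}\ge m_i-x\ge\tau s_i$, so

$$\frac{c_i}{\mu_{ij}}\le\frac{a_im_i}{m_i-x}\le a_i+\frac{a_ix}{\tau s_i}.$$

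Together these yield

$$A+\delta\le P_j\le\lambda W+\sum_{i:\,s_i>x}a_i+\frac{hH}\tau.$$

Since $\delta+\sum_{s_i\le x}a_i=(1-h)H$, it follows that $\lambda W/H\ge1-2h/\tau$. We now use $\sqrt y\ge\min\{1,y\}$ and the arithmetic–geometric mean inequality:

$$\sqrt2\Big(1-\frac{2h}\tau\Big)\le\sqrt{\frac{2\lambda W}H}\le\frac W{2\sqrt{xH}}+\lambda\sqrt{\frac xH}.\tag{4}$$

**Step 3: integration.** Integrate (4) over $[x_0,X]$ against $dx/x$. By (2), the left side gives at least $\sqrt2(K-2L/\tau)$. We split the right side into three parts.

(i) *The first term.* Agent $i$ contributes only on $[s_i,v_i)$, where $H\ge H(s_i)$. His contribution is at most

$$\sqrt{\frac{c_i}{H(s_i)}}\Big(\frac1{\sqrt{s_i}}-\frac1{\sqrt{v_i}}\Big).$$

(ii) *The second term, at points with $x\ge s_k$.* Define

$$\omega_i=\frac{\sqrt{v_i}-\sqrt{u_i}}{\sqrt{v_i}+\sqrt{u_i}}=\tanh\Big(\frac14\ln\frac{v_i}{u_i}\Big)$$

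if $u_i\le X$, and $\omega_i=0$ otherwise. The average of $x^{-1/2}$ over a nonempty interval $[u_i,v_i)$ is $2/(\sqrt{u_i}+\sqrt{v_i})$. Hence the step that deletes $i$ contributes at most

$$\sqrt{\frac{c_i}{H(s_i)}}\cdot\frac{1+\omega_i}{\sqrt{v_i}}.$$

This bound is trivially valid for empty intervals and for intervals beyond $X$.

(iii) *The second term, at points with $x<s_k$.* Here $v_k-u_k\ge m_k-x\ge\tau s_k$ and $c_k\le2a_ks_k$. Thus

$$\lambda\sqrt{\frac xH}\le\frac1\tau\sqrt{\frac{2a_kx}{s_kH}}\le\frac{\sqrt{2h}}\tau.$$

By (2) and Cauchy–Schwarz, this part contributes at most $\sqrt{2KL}/\tau$.

When we add (i) and (ii), the terms $\pm1/\sqrt{v_i}$ cancel. Since $v_i\ge m_i$, agent $i$ is charged at most

$$\sqrt{\frac{a_i}{H(s_i)}}\,\big(\sqrt{1+\tau}+\omega_i\big).$$

We have $\omega_i^2\le\min\{1,\frac14\ln(v_i/u_i)\}$, and only one interval contains $X$. So $\sum_i\omega_i^2\le K/4+1\le K$. Applying (3) and Cauchy–Schwarz, we arrive at

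$$\sqrt2K\le\sqrt{(1+\tau)nL}+\sqrt{KL}+\frac{\sqrt{2KL}}\tau+\frac{2\sqrt2L}\tau.$$

**Step 4: the choice of $\tau$.** If $L\le K$, the last inequality implies

$$\sqrt2K\le\sqrt L\,\Big(\big(1+\tfrac\tau2\big)\sqrt n+\frac{6\sqrt K}\tau\Big).$$

If $L>K$, this holds trivially. Take $\tau=\min\{1,2(K/n)^{1/4}\}$. The bracket is then at most

$$\sqrt n+4(nK)^{1/4}+6\sqrt K\le(n^{1/4}+3K^{1/4})^2.$$

Therefore $L\ge\Lambda$. ∎

### A.3 Proof of Theorem 1 and Remark 2

Fix $S\in\mathcal S$. We may assume $\pi(S)>0$. Let $T_0=S,T_1,\dots$ be the teams visited from $S$. We apply Lemma 2 to the members of $S$ with positive cost, using the costs $\bar c_i$ and

$$m_i=\Delta_if(S)>0,\qquad\mu_{ij}=\mu_i(T_j),\qquad x_0=4nR\varepsilon.$$

By (1),

$$f(S)-f(T_j)\le x_j-x_0+4jR\varepsilon\le x_j.$$

If $i\in V_j$, then $j\le n-1$. Monotonicity gives $f(T_j\setminus\{i\})\le f(S\setminus\{i\})$, so

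$$\mu_{ij}\ge m_i-\big(f(S)-f(T_j)\big)-4R\varepsilon\ge m_i-x_j.$$

The hypothesis of Lemma 2 therefore holds.

Put $X=4nR\varepsilon e^K$ and $E=1-\gamma^{-2}(1-e^{-\Lambda})\le e^{-\Lambda}+2\varepsilon$. The lemma and (1) provide a visited team $T$ with

$$f(S)\le f(T)+X\le(1+X)f(T),\qquad|\alpha^T|\le u:=\frac{P(S)}{1-E}.$$

We consider two cases.

(i) $u\le1-\kappa/R$. Then $T$ is recorded, and

$$\frac{1-P(S)}{1-u}=1+\frac{Eu}{1-u}\le1+\frac{(R-\kappa)E}{\kappa}\le\kappa+(R-\kappa)E.$$

Lemma 1 now gives $\pi(S)\le\bar r\,v(T)$.

(ii) $u>1-\kappa/R$. Then

$$\pi(S)\le R\big(1-(1-E)(1-\kappa/R)\big)=\kappa+(R-\kappa)E.$$

The last contract of the run is zero and has value at least $\gamma^{-2}$, which is at least $\pi(S)/\bar r$.

This proves Theorem 1.

For Remark 2, let $\widehat{\mathrm{OPT}}$ be the optimum of the predicted instance. Recorded values depend only on the prediction, so we may apply Lemma 1 and Theorem 1 with either instance as the truth. With the default list, the output value lies between $\mathrm{OPT}/\bar r$ and $\widehat{\mathrm{OPT}}$. With the list $\{\hat S\}$, it is at least $\widehat{\mathrm{OPT}}/(\rho\bar r)\ge\mathrm{OPT}/(\rho\bar r^2)$. By Lemma 1, so is the true profit. ∎

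### A.4 Proof of Lemma 3

**Construction.** Take integers $\ell\ge13$ and $N\ge1$. Put $q=1-1/\ell$ and $G=\ell(\ell-4)/8>\ell$. Define $\nu\in(0,1)$ by $q^\nu=1-1/G$, and let $p=2-\nu$.

There are levels $j=0,\dots,N$ with sizes $\sigma_j=q^{N-j}$. Level 0 has $\ell$ agents, and every other level has one. An agent $i$ at level $j$ has

$$\sigma(i)=\sigma_j,\qquad w_i=\frac{2\sigma_j}\ell,\qquad d_i=\frac{\sigma_j^2}G.$$

Since $\sigma_j/\ell=\sigma_j-\sigma_{j-1}$, the weights $w_i$ at levels $0,\dots,j$ sum to $2\sigma_j$. Define

$$y(Q)=\max\Big\{\sigma_0,\ \max_{i\in Q}\sigma(i),\ \sum_{i\in Q}w_i\Big\},\qquad g(Q)=\min\{1,y(Q)^p\}.$$

**Property F2.** Suppose $y=y(Q)<1$, and choose $j$ with $\sigma_j\le y<\sigma_{j+1}$. Adding $i$ to $Q$ increases $g$ by at most $y(Q\cup\{i\})^p-y^p$.

First consider the agents outside $Q$ at levels at most $j$. Their total weight is at least $2\sigma_j-y\ge\sigma_j\frac{\ell-2}{\ell-1}$. Each of them satisfies

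$$y(Q\cup\{i\})\le y+w_i\le\sigma_j\frac{\ell+2}{\ell-1}.$$

Since $1<p<2$, his increment is at most $2w_i\sigma_j^{p-1}\frac{\ell+2}{\ell-1}$. Using $d_i=\ell^2w_i^2/(4G)$, these agents contribute at least

$$\frac{\ell^2}{8G}\cdot\frac{\ell-2}{\ell+2}\,\sigma_j^{2-p}\ge\sigma_j^\nu$$

to the sum in F2.

Next consider the agent $i$ at a level $k>j$. He is outside $Q$, because $\sigma_k>y$. His increment is at most $\sigma_k^p$. This is clear if $y(Q\cup\{i\})=\sigma_k$. Otherwise the increment is at most

$$(y+w_i)^p-y^p\le\frac4\ell\Big(1+\frac2\ell\Big)\sigma_k^p\le\sigma_k^p.$$

He therefore contributes at least $\sigma_k^\nu/G=\sigma_k^\nu-\sigma_{k-1}^\nu$. These contributions telescope to $1-\sigma_j^\nu$. The two groups together contribute at least 1, which proves F2.

**Property F3.** We have $g(\{i\})=\sigma(i)^p$, so $\sum_id_i/g(\{i\})=\ell\sigma_0^\nu/G+1-\sigma_0^\nu$. Thus

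$$D=(1-\ell/G)(1-1/G)^N>0.$$

**Property F1 and the parameters.** Fix $\xi\in(0,1)$ and take

$$\ell=\lfloor2(1-\xi)n/b\rfloor,\qquad N=n-\ell-\lceil n^{1/3}\rceil^2.$$

Then $\ell\to\infty$, $\ell=O(\sqrt n)$, $N\sim n$ and $p\to2$. Since $g(\emptyset)=q^{pN}$,

$$\ln\frac1{g(\emptyset)}\sim\frac{2n}\ell\sim\frac b{1-\xi},\qquad\ln\frac1D\sim\frac{8n}{\ell^2}\sim\frac{2b^2}{(1-\xi)^2n}.$$

The first relation gives F1 for large $n$. Letting $\xi\to0$ sufficiently slowly gives the stated slack. ∎

### A.5 Proof of Lemma 4

Let $\alpha$ be the output for some prediction. Some agent $i$ has $\alpha_i\le1/n$. Consider the instance whose reward is $R$ if $i$ works and 1 otherwise, with all costs equal to $2(R-1)/n$. Nobody works under $\alpha$, so the profit is $1-|\alpha|$, while $\mathrm{OPT}\ge R(1-2/n)$. Robustness requires

$$1-|\alpha|\ge\frac\kappa R\Big(1-\frac2n\Big)>1-\beta_\kappa.$$

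For the second claim, take such a reward function with all costs equal to $\beta_\kappa(R-1)$, and predict it exactly. By the first claim nobody works, so the profit is at most 1. However, $\mathrm{OPT}\ge R(1-\beta_\kappa)=\kappa(1-3/n)$. ∎

### A.6 Proof of Theorem 3

Call the agents not in $C$ *outsiders*. There are at least $M^2$ of them. For $\beta\in(0,1)$, define

$$\hat f(T)=R-(R-1)g(C\setminus T),\qquad \hat c_i=c_i=\begin{cases}\beta(R-1)d_i&i\in C,\\ \beta(R-1)g(\emptyset)D/M&i\notin C.\end{cases}$$

For each outsider $s$, let $f_s(T)=R$ if $T\supseteq C\cup\{s\}$, and let $f_s(T)=\hat f(T)$ otherwise. This function is monotone. By F1, the prediction error is at most $1/(1-\varepsilon/2)\le1+\varepsilon$.

Under $f_s$, in any team containing $C\cup\{s\}$, the core needs total share exactly $\beta(1-D)$ and agent $s$ needs $\beta D/M$. Hence

$$\mathrm{OPT}\ge R(1-\beta)+R\beta D(1-1/M).\tag{5}$$

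*Claim.* If $|\alpha|<\beta$, there are fewer than $M$ outsiders $s$ for which $\alpha$ has an equilibrium of reward above 1 under $f_s$.

To see this, let $T$ be such an equilibrium. If $T\not\supseteq C\cup\{s\}$, then $f_s=\hat f$ on all subsets of $T$, and F2 gives $|\alpha|\ge\beta$, a contradiction. So $T\supseteq C\cup\{s\}$. The core then receives at least $\beta(1-D)$, which leaves less than $\beta D$ for the outsiders. Each such $s$ needs $\beta D/M$, and the claim follows.

(i) *Randomized algorithms.* Take $\beta=1-1/R$. By symmetry, the optimum has the same value $1+\Gamma\le R$ for all $s$. By (5), $\Gamma\ge(R-1)D(1-1/M)$.

A contract with $|\alpha|\ge\beta$ earns at most 1. Together with the claim, this shows that every contract earns at most $1+\Gamma/M$ on average over a uniformly random $s$. The prediction does not depend on $s$. So every randomized algorithm has, for some $s$, ratio at least

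$$\frac{1+\Gamma}{1+\Gamma/M}\ge1+\Gamma\Big(1-\frac RM\Big)\ge1+(R-1)D\Big(1-\frac RM\Big)^2.$$

(ii) *Robust algorithms.* Take $\beta=\beta_\kappa$. By Lemma 4 and the claim, the profit is at most 1 for some $s$. Since $R\beta_\kappa\ge R-\kappa$, inequality (5) gives the stated bound. ∎

### A.7 Proof of Theorem 4

Suppose first that $b=\Omega(\sqrt n)$ and $b=o(n)$. Apply Theorem 1 with $K=b-3b^2/n-2\ln n$. Then $K\sim b$ and $\Lambda\sim2b^2/n$. Both $\varepsilon$ and $4nR\varepsilon e^K$ are $O(e^{-3b^2/n}/n)$. With Theorem 2, this gives

$$r_\kappa\le\kappa+(R-\kappa)e^{-(2-o(1))b^2/n}+O(e^{-3b^2/n}/n).$$

Also $r_{\rm rand}\le r_1$. Lemma 3 and Theorem 3, with $M=\lceil n^{1/3}\rceil$, give the matching lower bounds. This proves (2). It also proves (1) along $b=t\sqrt n$ for each fixed $t>0$.

It remains to show uniformity. The function $t\mapsto r_\kappa(n,e^{-t\sqrt n})$ is nonincreasing on $[0,\infty)$. It is at most $R$, by the zero contract, and at least $\kappa(1-3/n)$, by Lemma 4. The limit $\kappa+(R-\kappa)e^{-2t^2}$ is continuous and decreases from $R$ to $\kappa$. Convergence at the points of a sufficiently fine finite grid therefore controls all $t$. The same argument applies to $r_{\rm rand}\in[1,R]$. ∎

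### A.8 Proof of Theorem 5

The supremum lies in $[0,1]$ and is monotone in $\varepsilon$. As in A.7, it suffices to treat $b=t\sqrt n$ for fixed $t>0$.

**Upper bound.** Let $S$ be an $\varepsilon$-approximate equilibrium of $\alpha$. Each $i\in S$ has $c_i\le\alpha_i\Delta_if(S)+\varepsilon$. For the members with positive cost, put

$$m_i=\frac{c_i}{\alpha_i+n^{-2}}\le\Delta_if(S)+n^2\varepsilon.$$

Then $A=\sum_ic_i/m_i\le|\alpha|+1/n$.

Peel these members from $S$ as in Lemma 2, with $x_0=n^2\varepsilon$ and $\mu_{ij}=\Delta_if(T_j)$, where $T_j$ is the current team. We have $f(S)-f(T_j)=x_j-x_0$, so monotonicity gives $\mu_{ij}\ge m_i-x_j$. With $K=b-3\ln n$, the lemma yields a team $T$ such that

$$f(T)\ge f(S)-1/n,\qquad(1-e^{-\Lambda})P(T)\le A.$$

The second inequality implies $\min\{1,P(T)\}\le A+e^{-\Lambda}$. Hence

$$\mathrm{OPT}\ge\big(1-\min\{1,P(T)\}\big)f(T)\ge(1-|\alpha|)f(S)-e^{-\Lambda}-2/n.$$

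Finally, $\Lambda\to2t^2$.

**Lower bound.** Take the core of Lemma 3. Set $f(T)=1-g(C\setminus T)$, give each $i\in C$ cost $d_i$, and give the other agents cost 1. Property F2 implies $g(C)=1$, so $f(\emptyset)=0$. It also implies $\mathrm{OPT}=0$.

Now pay $\alpha_i=d_i/g(\{i\})$ to each $i\in C$ and nothing to the others. When $C$ works, a member gains $\alpha_ig(\emptyset)\le\varepsilon$ by shirking, and no other agent gains by working. So $\mathrm{OPT}_\varepsilon\ge D(1-\varepsilon/2)$, which tends to $e^{-2t^2}$. ∎

### A.9 Proof of Theorem 6

**Part (1).** Let $S$ be optimal for the prediction, with predicted total share $\hat P\le1-1/R$. Offer

$$\alpha_i=\gamma(1+\sqrt\varepsilon)\,\hat c_i/\Delta_i\hat f(S)\quad(i\in S),$$

and nothing to the others. Then $|\alpha|\le\hat P+3\sqrt\varepsilon\le1$.

Let $T$ maximize the true potential over subsets of $S$. It is an equilibrium, since agents outside $S$ have share zero. Comparing $T$ with $S$, and using the submodularity of $\hat f$, we get

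$$f(S)-f(T)\le\sum_{i\in S\setminus T}\frac{c_i}{\alpha_i}\le\frac{\hat f(S)-\hat f(T)}{1+\sqrt\varepsilon}\le\frac{f(S)-f(T)+2\varepsilon R}{1+\sqrt\varepsilon}.$$

Thus $f(T)\ge f(S)-2R\sqrt\varepsilon\ge\hat f(S)-3R\sqrt\varepsilon$. The profit is at least $\widehat{\mathrm{OPT}}-6R\sqrt\varepsilon$. Exchanging the two instances shows $\widehat{\mathrm{OPT}}\ge\mathrm{OPT}-6R\sqrt\varepsilon$. Since $\mathrm{OPT}\ge1$, the ratio follows.

**Part (2).** Let $N=\lfloor n/2\rfloor$, $p=\ln n$ and $\ell=\lfloor N/(p(b+3))\rfloor$. Then $\ell\to\infty$, and we take $n$ large. For $0\le i\le N$, put $Z_i=(1-1/\ell)^{N-i}$. For $i\ge1$, put $z_i=Z_i-Z_{i-1}=Z_i/\ell$. On $C=[N]$, define

$$Z(Q)=Z_0+\sum_{i\in Q}z_i,\qquad g(Q)=\min\{1,(4Z(Q))^{1/p}\},\qquad d_i=a(4z_i)^{1/p},$$

where $a=8e/(p\ell^2)$.

Property F1 holds because $g(\emptyset)\le4e^{-N/(\ell p)}\le4e^{-b-3}\le\varepsilon/2$.

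For F2, suppose $Z=Z(Q)<1/4$. Let $j$ be least with $Z_j\ge2Z$. Then $j\ge1$ and $Z_j\le4Z$. The agents of $[j]\setminus Q$ have total weight at least $Z_j-Z\ge Z_j/2$, and each has $z_i\le Z_j/\ell\le4Z/\ell$. So there are at least $\ell/2$ of them. By concavity, each has increment at most $z_i(4Z)^{1/p}/(pZ)$. Each therefore contributes at least

$$ap\,(Z/z_i)^{1-1/p}\ge ap\,(\ell/4)^{1-1/p}\ge\frac{ap\ell}{4e}=\frac2\ell.$$

This proves F2.

For F3, note that $g(\{i\})\ge(4z_i)^{1/p}$. Hence $1-D\le aN=O((b+3)^2\ln n/n)=o(1)$.

Theorem 3, with $M=\lceil n^{1/3}\rceil$, now gives ratio at least $R-o(1)$. In its proof, $\hat f$ is a convex function of $\sum_{i\in T\cap C}z_i$, so it is supermodular. Each $f_s$ adds a positive multiple of the supermodular function $\mathbf 1[T\supseteq C\cup\{s\}]$.

It remains to allow correlated equilibria, for which we use a standard argument (Milgrom & Roberts, 1990; see also Dütting et al., 2025). Fix $\alpha$. Starting from $T=[n]$, repeatedly delete an agent with $\alpha_i\Delta_if_s(T)<c_i$. By supermodularity, working is strictly dominated for that agent once the previously deleted agents shirk. The final team is therefore a pure equilibrium, and every correlated equilibrium is supported on its subsets. By monotonicity, no correlated equilibrium earns more than this team. ∎
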